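\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\bar{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}

\title{Emergence of sticky walls from congestion\\ in a lattice model of crowd dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives sticky boundaries from a crowd model whose walls only reflect. Pedestrians walk on a lattice in a smooth bounded domain of any dimension, with a Lipschitz desired velocity of mean-field type, starting independently from a continuous density. A cell holding $k$ pedestrians releases them at total rate $g(k)>0$, where $g(k)\to1$. Steps into the wall are suppressed, and there is no other wall rule. We prove that the pedestrian paths propagate chaos and converge to the unique weak solution of a sticky reflected stochastic differential equation (SDE) of mean-field type, without boundary diffusion. The stickiness in this equation is the surface density that the solution's own law puts on the wall. It is nonzero for some velocity field if and only if $\sum_k (g(1)\cdots g(k))^{-1}<\infty$. In that case, a subcritical crowd pushed hard enough towards the walls spends almost all of its time on them. For bounded controls with a quadratic cost per step, we also show that the minimal social cost of the lattice crowd converges to the value of the sticky mean-field type control problem.
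\end{abstract}

\section{Introduction}

Continuum models of crowds usually treat a wall as a no-flux boundary, so that a pedestrian who reaches it is reflected at once. Aurell and Djehiche \cite{AD} argued that pedestrians stay at walls for a positive amount of time, and proposed to describe them by sticky reflected SDEs of mean-field type. In their model the stickiness is a constant $\gamma$ chosen by the modeler. As they point out, neither the crowd nor the control can change it, although it need not be a property of the wall. Two questions remain. Does sticky behavior follow from a microscopic description of a crowd into which it has not been built? If so, what determines $\gamma$? We answer both questions for a lattice model of congestion.

\subsection{Microscopic origins of sticky boundaries}

Sticky reflected Brownian motion is a limit of storage processes and random walks that are held at the boundary \cite{HL,Amir,ABP}, and of diffusions in a deep and narrow potential well \cite{BH}. The distance between two inclusion particles has a sticky limit when their attraction diverges \cite{ACR}. In each of these results a holding time or an attraction is scaled at a critical rate, and the stickiness is the constant in that scaling.

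Sticky diffusions in domains, with or without boundary diffusion, are constructed in \cite{GV}. Already on the half-line there is no strong solution \cite{EP}. Propagation of chaos for interacting sticky diffusions is proved in \cite{GM} and \cite{AD}. There the particles are sticky before the limit is taken.

\subsection{Zero-range dynamics and condensation}

In a zero-range process \cite{KL}, the outflow from a cell depends only on the number of its occupants. If the outflow decreases under overcrowding, the process may have a finite critical density, above which the excess mass condenses \cite{Evans,GSS}. Stamatakis \cite{Stam} proved the hydrodynamic limit of condensing processes on the torus for smooth subcritical profiles. For general profiles, Loulakis and Stamatakis \cite{LS} obtained an energy estimate and an equation in terms of generalized Young measures. For non-condensing processes in one dimension, the limit of a tagged particle out of equilibrium was found in \cite{JLS}.

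The closest earlier work is that of Sethuraman and Xue \cite{SX}. They consider increasing rates on the one-dimensional torus with finitely many slow sites. For bounded rates, a slow site stores a macroscopic mass only while the neighboring density is at its maximal value. We meet a complementarity condition of the same kind. Their theorem concerns the density, and its proof uses monotonicity of the rates. Our model has no slow sites, the rates that produce stickiness cannot be increasing, and the object of study is the law of the paths.

\subsection{Synopsis}

Let $\D\subset\mathbb R^d$ be a smooth bounded domain with boundary $\Gamma$, outward normal $n$ and surface measure $dS$. Place $N$ pedestrians on $\D\cap h\mathbb Z^d$, where $h=N^{-1/d}$, independently according to a continuous density. A pedestrian at $x$, in a cell with $k$ occupants, steps in the coordinate direction $e$ at rate
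\begin{equation}\label{eq:introrate}
 \frac{1}{2h^2}\,\frac{g(k)}{k}\,\bigl(1+h\,e\cdot\beta(t,x,\mu^N_t)\bigr),
\end{equation}
unless the step leaves $\D$. Here $\mu^N_t$ is the empirical measure, $\beta$ is a Lipschitz desired velocity, and $g(k)\to1$. The function $g$ depends neither on $N$ nor on the cell.

We prove that the path of a typical pedestrian converges in law to the solution of
\begin{equation}\label{eq:sde}
\left\{
\begin{aligned}
 &dX_t=1_\D(X_t)\Bigl(a(\rho_t(X_t))\beta(t,X_t,\mu_t)\,dt+\sqrt{a(\rho_t(X_t))}\,dB_t\Bigr)-n(X_t)\,dL_t,\\
 &1_\Gamma(X_t)\,dt=2m_t(X_t)\,dL_t,\\
 &\mu_t:=\operatorname{Law}(X_t)=\rho_t\,dx+m_t\,dS.
\end{aligned}
\right.
\end{equation}
The mobility $a$ is computed from $g$, and $L$ increases only on $\Gamma$. Where $m>0$, the normal drift on the wall is $-n/(2m)$. This is the sticky reflection of \cite{AD} with
\[
 \gamma=m_t(x).
\]
Where $m=0$, the reflection is instantaneous. Thus the crowd itself decides where and when the wall is sticky.

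An accumulation of mass at the wall does not yet imply \eqref{eq:sde}. The same density would be seen if some pedestrians were absorbed and the others reflected. One has to show that, whatever their past, all pedestrians at a given point of the wall leave it at the same rate. We mark pedestrians according to their past and prove one estimate that holds for all markings simultaneously. The required identity then follows from the fact that occupants of the same cell have the same mobility. Uniqueness for \eqref{eq:sde} is proved in a negative Sobolev norm and needs no continuity or positivity of $m$.

\subsection{Paper contribution and outline}

In the setting just described (Assumptions~\ref{as:g} and~\ref{as:beta}), we prove three results. Theorem~\ref{thm:main} gives weak existence and uniqueness for \eqref{eq:sde}, and propagation of chaos on path space. Theorem~\ref{thm:control} shows that the optimal social cost over all bounded centralized strategies converges to the value of a control problem for \eqref{eq:sde}, when effort is charged per step and the remaining costs are weakly continuous in the crowd distribution. For comparison, the limit theorem of \cite{AD} concerns a fixed feedback. Theorem~\ref{thm:criterion} shows that walls can become sticky exactly when $\sum_k(g(1)\cdots g(k))^{-1}<\infty$. This condition is strictly weaker than finiteness of the critical density.

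Section~\ref{sec:prel} collects notation and resolvent estimates. Section~\ref{sec:sde} studies the limit equation, and Section~\ref{sec:micro} derives it from the lattice crowd. Section~\ref{sec:control} treats optimal control. Section~\ref{sec:ex} contains the criterion for stickiness and examples.

\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge1$, $\D$ is a bounded connected open set with $C^\infty$ boundary, and $T>0$ is fixed. The space $\mathcal P(\Db)$ of probability measures carries the Wasserstein distance $W_1$. The letter $C$ denotes constants that do not depend on $N$ or on the resolvent parameter $\alpha\ge1$.

\subsection{The outflow function}

\begin{assumption}\label{as:g}
$g(0)=0$, $g(k)>0$ for $k\ge1$, and $g(k)\to1$ as $k\to\infty$.
\end{assumption}

Put $\bar g:=\sup g$, $g!(k):=g(1)\cdots g(k)$, $g!(0):=1$, and
\[
 Z(w):=\sum_{k\ge0}\frac{w^k}{g!(k)},\qquad R(w):=\frac{wZ'(w)}{Z(w)}.
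\]
The series has radius of convergence $1$. For $0<w<1$, under the law $w^k/(Z(w)g!(k))$ the variable $k$ has mean $R(w)$ and variance $wR'(w)$. Moreover $g(k)$ has mean $w$ and $\operatorname{Cov}(k,g(k))=w$. Since $\operatorname{Var}g(k)\le\bar gw$, the Cauchy--Schwarz inequality gives $R'\ge1/\bar g$.

The \emph{critical density} is $\rho_c:=R(1):=\lim_{w\uparrow1}R(w)\in(0,\infty]$. Let $\Phi:[0,\infty)\to[0,1]$ be the inverse of $R$, extended by $1$ beyond $\rho_c$. Then
\begin{equation}\label{eq:mono}
 (\Phi(r)-\Phi(r'))(r-r')\ge\bar g^{-1}|\Phi(r)-\Phi(r')|^2 .
\end{equation}
The \emph{mobility} is $a(r):=\Phi(r)/r$, with $a(0):=g(1)$. It satisfies $0<a\le\bar g$. Since $\log Z(1)=\int_0^1R(w)\,dw/w$,
\begin{equation}\label{eq:ZR}
 Z(1)<\infty\quad\Longleftrightarrow\quad\int_0^1R(w)\,dw<\infty .
\end{equation}

\subsection{Measures of finite energy}\label{sec:energy}

Let $H:=H^1(\D)$, with $(\varphi,\psi)_H:=\int_\D(\varphi\psi+\frac12\nabla\varphi\cdot\nabla\psi)\,dx$. Its dual is $H^*$, with norm $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. On $\Gamma$, an element of $H$ is evaluated through its trace.

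A finite signed measure $\sigma$ on $\Db$ belongs to $H^*$ if $|\int\varphi\,d\sigma|\le C\|\varphi\|_H$ for all smooth, equivalently all Lipschitz, $\varphi$. A nonnegative $\mu\in H^*$ is a positive functional on $H$, and $\int|\varphi|\,d\mu\le\|\mu\|_*\|\varphi\|_H$ for Lipschitz $\varphi$. Hence $|\sigma|\le\mu$ implies $\|\sigma\|_*\le\|\mu\|_*$. If also $\sigma\ll dx+dS$, then $\langle\sigma,\varphi\rangle=\int\varphi\,d\sigma$ for every $\varphi\in H$, by approximation. We note that $W_1(\mu,\mu')\le C\|\mu-\mu'\|_*$.

Let $G_\alpha:=(\alpha-\frac12\Delta)^{-1}$ be the Neumann resolvent. Then $G:=G_1$ is the Riesz isomorphism from $H^*$ to $H$. The operator $\alpha G_\alpha$ is symmetric and Markov. It is a contraction on $L^1$, $L^2$ and $H$, and tends strongly to the identity on these spaces as $\alpha\to\infty$.

\subsection{The lattice resolvent}

Let $\D_h:=\D\cap h\mathbb Z^d$, and write $x\sim y$ if $x,y\in\D_h$ and $|x-y|=h$. For functions $f,f'$ on $\D_h$ and an antisymmetric function $A$ on oriented edges, set
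\begin{align*}
 \langle f,f'\rangle_h&:=h^d\sum_xf(x)f'(x),&\nabla_hf(x,y)&:=\frac{f(y)-f(x)}h,\\
 \dv_hA(x)&:=\frac1h\sum_{y\sim x}A(x,y),&|A|^2(x)&:=\frac12\sum_{y\sim x}A(x,y)^2 .
\end{align*}
Let $\|A\|_h^2:=\langle|A|^2,1\rangle_h$, $\Delta_h:=\dv_h\nabla_h$ and $G^h_\alpha:=(\alpha-\frac12\Delta_h)^{-1}$. For $\psi=G^h_\alpha\sigma$,
\begin{equation}\label{eq:denergy}
 \alpha\langle\psi,\psi\rangle_h+\tfrac12\|\nabla_h\psi\|_h^2=\langle\sigma,G^h_\alpha\sigma\rangle_h\le\langle\sigma,G_1^h\sigma\rangle_h .
\end{equation}
The kernel $q(x,y):=(\alpha G^h_\alpha1_{\{y\}})(x)$ is symmetric and stochastic. We identify a lattice function with the step function that is constant on the cubes of side $h$ centered in $\D_h$ and zero elsewhere.

\begin{lemma}\label{lem:res}
\begin{itemize}
\item[(a)] $|\nabla_hq(\cdot,y)|\le\sqrt{2\alpha}$ on every edge. For fixed $\alpha$, $h^d\sum_yq(y,y)\to0$ as $h\to0$.
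\item[(b)] If $\eta\ge0$ and $\langle\eta,1\rangle_h=1$, then
$\langle|\nabla_hG^h_\alpha\eta|,1\rangle_h\le C\alpha^{-1/4}\bigl(1+\langle\eta,G^h_\alpha\eta\rangle_h^{1/2}\bigr)$.
\item[(c)] Suppose that $h^d\sum_x\sigma_h(x)\delta_x\to\sigma$ weakly and $\langle\sigma_h,G^h_1\sigma_h\rangle_h\le M$. Then $\|\sigma\|_*^2\le M$ and $G^h_\alpha\sigma_h\to1_\D G_\alpha\sigma$ in $L^1(\mathbb R^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:denergy}, $\frac12\|\nabla_hq(\cdot,y)\|_h^2\le\alpha h^d$, which gives the first claim. If $\operatorname{dist}(y,\Gamma)>\sqrt h$, then $q(\cdot,y)\ge q(y,y)-\sqrt{2\alpha h}$ at $\lfloor h^{-1/2}\rfloor$ points of a lattice line through $y$. Hence $q(y,y)\le\lfloor h^{-1/2}\rfloor^{-1}+\sqrt{2\alpha h}$. The remaining cells have vanishing volume.

(b) Let $\psi=G^h_\alpha\eta\ge0$ and $l=\alpha^{-1/2}$. Testing the equation for $\psi$ with $\psi\wedge l$ gives $\|\nabla_h(\psi\wedge l)\|_h^2\le2l$. Since $\langle\psi,1\rangle_h=1/\alpha$, the function $|\nabla_h(\psi-l)^+|$ is supported on a set of volume at most $C/(\alpha l)$. Apply the Cauchy--Schwarz inequality to both parts and use \eqref{eq:denergy}.

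(c) By \eqref{eq:denergy}, $\psi_h=G_\alpha^h\sigma_h$ and its difference quotients, set to zero on missing edges, are bounded in $L^2$. Along a subsequence, $\psi_h\to\psi$ in $L^2_{\rm loc}(\D)$ by the Kolmogorov--Riesz theorem, and therefore in $L^1(\mathbb R^d)$. The difference quotients converge weakly to $1_\D\nabla\psi$, so $\psi\in H$. Testing with $\varphi\in C^\infty(\Db)$ gives $\int(\alpha\psi\varphi+\frac12\nabla\psi\cdot\nabla\varphi)=\int\varphi\,d\sigma$. Thus $\psi=G_\alpha\sigma$. The norm bound follows by lower semicontinuity, with $\alpha=1$.
\end{proof}

\section{Sticky reflected SDEs of mean-field type with self-consistent stickiness}\label{sec:sde}

\begin{assumption}\label{as:beta}
The function $\beta:[0,T]\times\Db\times\mathcal P(\Db)\to\mathbb R^d$ is continuous, and Lipschitz in $(x,\mu)$ uniformly in $t$. The probability density $\rho_0$ is continuous on $\Db$.
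\end{assumption}

Assumptions~\ref{as:g} and~\ref{as:beta} are in force from now on.

\begin{definition}
A \emph{weak solution} of \eqref{eq:sde} consists of a filtered probability space with a Brownian motion $B$, continuous adapted processes $X$ and $L$, and nonnegative Borel functions $\rho$ and $m$, with the following properties. The process $X$ is $\Db$-valued and $X_0$ has law $\rho_0\,dx$. The process $L$ is nondecreasing, starts at $0$, and increases only when $X\in\Gamma$. The first two lines of \eqref{eq:sde} hold almost surely, and the third holds for a.e.\ $t$.
\end{definition}

\subsection{Uniqueness in law}

The next proof adapts the $H^{-1}$ method for filtration equations \cite{BC} to measures that charge the boundary.

\begin{proposition}\label{prop:unique}
The law of $X$ is the same for all weak solutions of \eqref{eq:sde}.
\end{proposition}

\begin{proof}
Take a weak solution, a time $s$, and an $\mathcal F_s$-measurable variable $F$ with values in $[0,1]$. Put $\nu_t:=\E[F\delta_{X_t}]\le\mu_t$. For a.e.\ $t$, write $\nu_t=\rho^F_t\,dx+m^F_t\,dS$ and $z:=a(\rho)\rho^F$ in $\D$. Then $0\le z\le\Phi(\rho)\le1$. For $\varphi\in C^\infty(\Db)$ and $t\ge s$, It\^o's formula gives
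\begin{equation}\label{eq:ito}
 \int\varphi\,d(\nu_t-\nu_s)=\int_s^t\!\!\int_\D z\bigl(\tfrac12\Delta\varphi+\beta\cdot\nabla\varphi\bigr)dx\,dr-\E\Bigl[F\!\int_s^t\partial_n\varphi(X_r)\,dL_r\Bigr].
\end{equation}
Here $\E L_T<\infty$, as one sees by choosing $\partial_n\varphi=1$.

\emph{Step 1: finite energy.} Let $P_\varepsilon$ be the Neumann heat semigroup. The function $\varphi=GP_{2\varepsilon}\mu_t$ is smooth and satisfies $\partial_n\varphi=0$ and $\frac12\Delta\varphi\le\varphi$. By \eqref{eq:ito} with $F=1$ and $s=0$,
\[
 \|P_\varepsilon\mu_t\|_*^2=\int\varphi\,d\mu_t\le C\|\varphi\|_H\le C\|P_\varepsilon\mu_t\|_* .
\]
Letting $\varepsilon\to0$ gives $\|\nu_t\|_*\le\|\mu_t\|_*\le C$ for all $t$.

\emph{Step 2: boundary values.} Define $\psi_r\in H$ by $(\psi_r,\varphi)_H=\int_\D z_r(\varphi+\beta\cdot\nabla\varphi)$, and let $U_t:=\int_s^tz_r\,dr$. Taking $\varphi=Gf$ in \eqref{eq:ito}, with $f$ smooth, we obtain
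\begin{equation}\label{eq:potential}
 G(\nu_t-\nu_s)=\int_s^t\psi_r\,dr-U_t .
\end{equation}
So $U_t\in H$. Take the $H$-product of \eqref{eq:potential} with any smooth $\varphi$, apply Green's formula, and compare with \eqref{eq:ito}. This yields
\[
 \E\Bigl[F\int_s^t\partial_n\varphi(X_r)\,dL_r\Bigr]=\frac12\int_\Gamma U_t\,\partial_n\varphi\,dS .
\]
The bounds $0\le U_t-U_{t'}\le t-t'$ pass to the trace. Hence the measure $\E[F1_{\{X_r\in dx\}}dL_r]$ on $[s,T]\times\Gamma$ equals $\frac12z\,dS\,dr$ for a function with values in $[0,1]$, which we again call $z$. The identity $U_t=\int_s^tz_r\,dr$ now holds on $\Gamma$ too. The second line of \eqref{eq:sde} gives
\begin{equation}\label{eq:mF}
 m^F=mz\quad\text{a.e.\ on }[s,T]\times\Gamma .
\end{equation}

\emph{Step 3: an energy identity.} Consider two such objects, possibly built on different solutions, with $\nu_s=\nu'_s$. Let $\delta$ denote their difference, extended by zero before time $s$. By \eqref{eq:potential},
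\[
 \|\delta\nu_r\|_*^2-\|\delta\nu_{r-\varepsilon}\|_*^2=\Bigl\langle\delta\nu_r+\delta\nu_{r-\varepsilon},\int_{r-\varepsilon}^r(\delta\psi-\delta z)\Bigr\rangle .
\]
Integrate over $r\le t$, divide by $\varepsilon$, and let $\varepsilon\to0$. The term with $\delta\psi$ converges in the duality of $L^2(H^*)$ and $L^2(H)$. The term with $\delta z$ converges because $\delta z$ is bounded and $\delta\nu$ has an integrable density with respect to $dr\,(dx+dS)$. For a.e.\ $t$ we get
\begin{equation}\label{eq:Hminus}
 \tfrac12\|\delta\nu_t\|_*^2+\int_s^t\!\!\int_{\Db}\delta z\,d\delta\nu_r\,dr=\int_s^t\!\!\int_\D\bigl(\delta z\,G\delta\nu+\delta(z\beta)\cdot\nabla G\delta\nu\bigr)dx\,dr .
\end{equation}
By Young's inequality, Gr\"onwall's lemma and weak continuity in time, $\delta\nu\equiv0$ as soon as
\begin{equation}\label{eq:suff}
 \int_{\Db}\delta z\,d\delta\nu_r\ge\bar g^{-1}\|\delta z_r\|^2_{L^2(\D)},\qquad|\delta(z\beta)|\le C\bigl(|\delta z|+\|\delta\nu_r\|_*\bigr).
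\end{equation}

\emph{Step 4: conclusion.} First let $F=1$ and $s=0$. Then $z=\Phi(\rho)$ in $\D$, and \eqref{eq:mF} reads $(1-z)m=0$. On $\Gamma$ we therefore have
\[
 (z-z')(m-m')=m(1-z')+m'(1-z)\ge0 .
\]
With \eqref{eq:mono} and Assumption~\ref{as:beta}, this proves \eqref{eq:suff}. So any two solutions have the same marginals $\mu_t$.

Suppose next that their $l$-dimensional distributions agree. Let $F=f(X_{t_1},\dots,X_{t_l})$ with $t_1<\dots<t_l=s$, so that $\nu_s=\nu_s'$. The coefficients $\rho,m,\beta$ are now common to both solutions. Thus $\delta z=a(\rho)\delta\rho^F$ in $\D$ and $\delta m^F=m\,\delta z$ on $\Gamma$, and \eqref{eq:suff} holds again. Hence the $(l+1)$-dimensional distributions agree, and induction completes the proof.
\end{proof}

\subsection{The crowd density}

The limits of the lattice density will first be obtained in the following form. The function $w$ is the mean outflow per cell, and $\zeta$ is the jammed mass.

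\begin{definition}\label{def:energy}
Let $v$ be a bounded vector field on $(0,T)\times\D$. An \emph{energy solution} with velocity $v$ is a pair $\mu\in H^1(0,T;H^*)$, $w\in L^2(0,T;H)$, with $\mu_t\in\mathcal P(\Db)$, $\mu_0=\rho_0\,dx$ and $0\le w\le1$, such that for a.e.\ $t$
\begin{gather}
 \langle\partial_t\mu_t,\varphi\rangle=\int_\D\bigl(-\tfrac12\nabla w_t+w_tv_t\bigr)\cdot\nabla\varphi\,dx,\qquad\varphi\in H,\label{eq:pde}\\
 \zeta_t:=\mu_t-R(w_t)\,dx\ge0,\qquad\langle\zeta_t,1-w_t\rangle=0 .\label{eq:compl}
\end{gather}
\end{definition}

We use a chain rule in the manner of Alt and Luckhaus \cite{AL}.

\begin{lemma}\label{lem:chain}
Let $\Theta:\Db\times[0,1]\to[0,\infty)$ be Lipschitz, and nondecreasing in its second argument. For an energy solution put
\[
 \Psi_t:=\int_\D\int_0^{R(w_t)}\Theta(x,\Phi(r))\,dr\,dx+\int_{\Db}\Theta(x,1)\,d\zeta_t,
\]
and let $\Psi_0:=\int_\D\int_0^{\rho_0}\Theta(x,\Phi(r))\,dr\,dx$. Then, for a.e.\ $t$,
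\[
 \Psi_t\le\Psi_0+\int_0^t\!\!\int_\D\bigl(-\tfrac12\nabla w+wv\bigr)\cdot\nabla[\Theta(x,w)]\,dx\,dr .
\]
\end{lemma}

\begin{proof}
For $t\le0$ set $\mu_t=\mu_0$, $w_t=\Phi(\rho_0)$ and $\zeta_t=(\rho_0-\rho_c)^+dx$. Since $0\le\Theta(\cdot,1)-\Theta(\cdot,w_t)\le C(1-w_t)$, condition \eqref{eq:compl} gives $\langle\zeta_t,\Theta(\cdot,1)\rangle=\langle\zeta_t,\Theta(\cdot,w_t)\rangle$ for a.e.\ $t>0$. Also $\langle\zeta_{t-\varepsilon},\Theta(\cdot,1)\rangle\ge\langle\zeta_{t-\varepsilon},\Theta(\cdot,w_t)\rangle$. Using the monotonicity of $\Theta$ in the first term of $\Psi$, we find
\[
 \Psi_t-\Psi_{t-\varepsilon}\le\langle\mu_t-\mu_{t-\varepsilon},\Theta(\cdot,w_t)\rangle .
\]
Integrate in time, divide by $\varepsilon$, let $\varepsilon\to0$, and apply \eqref{eq:pde}.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $(\mu,w)$ be an energy solution whose velocity is Lipschitz in $x$, uniformly in $t$. For a.e.\ $t$ we have $\mu_t=\rho_t\,dx+m_t\,dS$, where
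\begin{equation}\label{eq:structure}
 w_t=\Phi(\rho_t)\ \text{ in }\D,\qquad(1-w_t)m_t=0,\quad m_t\le\int_0^t(v_r\cdot n)^+dr\ \text{ on }\Gamma .
\end{equation}
Moreover, with $C$ independent of $\theta\in[0,1)$,
\begin{equation}\label{eq:level}
 \int_0^T\!\!\int_\D1_{\{w>\theta\}}|\nabla w|^2\,dx\,dt\le C(1-\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(w)=(w-\theta)^+/(1-\theta)$, $I(w)=\int_0^w\chi$ and $J(w)=w\chi(w)-I(w)$. Then $0\le I\le1-\theta$ and $0\le J\le1$. Take $\Theta=\varphi(x)\chi(w)$ with $\varphi\ge0$ smooth. The integrand in Lemma~\ref{lem:chain} equals
\[
 -\tfrac12\varphi\chi'(w)|\nabla w|^2-\tfrac12\nabla I(w)\cdot\nabla\varphi+I(w)\,v\cdot\nabla\varphi+v\cdot\nabla(\varphi J(w)).
\]
By Green's formula, the two middle terms have integral at most $C_\varphi(1-\theta)$, and the last has integral at most $C\int_\D\varphi+\int_\Gamma\varphi\,(v\cdot n)^+$. Also $\Psi_t\ge\int\varphi\,d\zeta_t$ and $\Psi_0\le\int\varphi\rho_0$. The choice $\varphi=1$ gives \eqref{eq:level}. Letting $\theta\uparrow1$ along a sequence, for a countable dense set of $\varphi$, gives
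\[
 \zeta_t\le(\rho_0+Ct)\,dx+\Bigl(\int_0^t(v_r\cdot n)^+dr\Bigr)dS .
\]
So $\mu_t\ll dx+dS$, and \eqref{eq:compl} now says that $w_t=1$ $\zeta_t$-a.e. This proves \eqref{eq:structure}.
\end{proof}

\section{Microscopic derivation}\label{sec:micro}

Let $h=N^{-1/d}$. The initial positions $X^1_0,\dots,X^N_0$ are independent, with law proportional to $\rho_0$ on $\D_h$. Let $\eta_t(x)$ be the number of pedestrians at $x$, so that $\langle\eta_t,1\rangle_h=1$, and put
\[
 a^i_t:=\frac{g(\eta_t(X^i_t))}{\eta_t(X^i_t)},\qquad\eta^i_t:=\eta_t-1_{\{X^i_t\}},\qquad\Pi^N:=\frac1N\sum_{i=1}^N\delta_{X^i_\cdot}.
\]
The measure $\Pi^N$ lives on the Skorokhod space of $\Db$-valued paths, and has marginals $\mu_t^N$. With Section~\ref{sec:control} in mind, we allow general velocities $v^i_t$. These are predictable functionals of all the paths, bounded uniformly in $i$ and $N$. For each signed coordinate vector $e$ with $X^i_{t-}+he\in\D_h$, pedestrian $i$ steps to that cell with intensity
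\begin{equation}\label{eq:rate}
 \frac{a^i_{t-}}{2h^2}\,(1+h\,e\cdot v^i_t).
\end{equation}
We take $N$ so large that this is positive. We shall often use the identity $N^{-1}\sum_ia^if(X^i)=\langle g(\eta),f\rangle_h$.

\subsection{A priori estimates}

\begin{lemma}\label{lem:tight}
The laws of $\Pi^N$ are tight, and every limit is almost surely carried by continuous paths.
\end{lemma}

\begin{proof}
It suffices to show that the laws of $X^i$ are $C$-tight, uniformly in $i$. Replace $v^i$ by $0$ and keep the other velocity functionals. The density of the original law with respect to the new one has second moment at most $e^{CT}$, so we may work under the new law. There $X^i_t=W(\int_0^ta^i_r\,dr)$, where $a^i\le\bar g$ and $W$ is the walk with generator $\frac12\Delta_h$. Its initial law is at most $C$ times the uniform law, so we may take $W$ stationary.

We now use the forward--backward decomposition of \cite{LZ}, as in \cite{BuC}. Let $T'=\bar gT$, and let $M$ and $\hat M$ be the martingale parts of $W$ and of its time reversal from $T'$. By reversibility the drifts cancel, and
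\[
 W_t-W_0=\tfrac12M_t-\tfrac12(\hat M_{T'}-\hat M_{T'-t})+O(h).
\]
Both martingales have jumps of size $h$ and uniformly Lipschitz predictable brackets. They are therefore $C$-tight.
\end{proof}

A \emph{test field} is a family $A=(A_i)_{i\le N}$ of bounded antisymmetric edge functions. Each $A_i$ may depend measurably on time and on the current positions of the pedestrians \emph{other than} $i$. Put
\[
 \cS(A):=\frac1{2N}\sum_i\int_0^Ta^i_t\,\dv_hA_i(X^i_t)\,dt,\qquad\cE(A):=\frac1N\sum_i\int_0^Ta^i_t\,|A_i|^2(X^i_t)\,dt .
\]
The next lemma is a version, for labeled particles, of the entropy and Feynman--Kac estimates of \cite{KL}. Its point is that the supremum over all markings $c$ of the pedestrians costs only a constant.

\begin{lemma}\label{lem:key}
There is a constant $C_0$ such that, for every set $\mathcal A$ of at most $4^N$ test fields,
\begin{equation}\label{eq:key1}
 \E\max_{A\in\mathcal A}\bigl(\cS(A)-\tfrac12\cE(A)\bigr)\le C_0 .
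\end{equation}
If $A^c$ is a test field that depends affinely on $c\in[0,1]^N$, then
\begin{equation}\label{eq:key2}
 \E\sup_c|\cS(A^c)|\le\Bigl(2C_0\,\E\sup_c\cE(A^c)\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi$ be the probability on $\D_h^N$ proportional to $\prod_x\eta(x)!/g!(\eta(x))$. The product $\pi a^i$ does not depend on the position of $i$. Hence $\pi$ is reversible for the dynamics with all $v^i=0$. Let $\mathbb P_\pi$ be the corresponding stationary path law.

There are at most $2^{N+|\D_h|}\le e^{CN}$ occupation vectors, and $g$ is bounded above and below on the positive integers. So each point has $\pi$-mass at least $e^{-CN}/N!$. Under the initial law, each point has mass at most $(C/N)^N$. The initial relative entropy is therefore at most $CN$. By \eqref{eq:rate} and the inequality $r\log r-r+1\le(r-1)^2$, the relative entropy of the path law with respect to $\mathbb P_\pi$ is also at most $CN$.

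For any function $f$ on $\D_h$, summing over oriented edges,
\begin{align*}
 \frac12\sum_xf(x)^2\dv_hA_i(x)&=\frac1{4h}\sum_{x\sim y}\bigl(f(x)^2-f(y)^2\bigr)A_i(x,y)\\
 &\le\frac1{4h^2}\sum_{x\sim y}(f(x)-f(y))^2+\frac12\sum_xf(x)^2|A_i|^2(x).
\end{align*}
Apply this in the $i$th variable of a function on $\D_h^N$, multiply by $\pi a^i$, and sum over the other variables and over $i$. The first term on the right becomes the Dirichlet form. Thus the generator plus the potential $\frac12\sum_ia^i(\dv_hA_i-|A_i|^2)$ is nonpositive on $L^2(\pi)$ at each time. The Feynman--Kac formula gives $\E_\pi\exp\{N(\cS(A)-\frac12\cE(A))\}\le1$. Summing over $\mathcal A$ and using the entropy inequality proves \eqref{eq:key1}.

The supremum of $|\cS(A^c)|$ is attained on $\{0,1\}^N$. Apply \eqref{eq:key1} to the fields $\pm\lambda A^c$, $c\in\{0,1\}^N$, and optimize over $\lambda>0$ to get \eqref{eq:key2}.
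\end{proof}

We measure clustering below the length $\alpha^{-1/2}$ by $Q_\alpha(t):=\langle\eta_t,G^h_\alpha\eta_t\rangle_h$. Applying the generator to a quadratic functional of this type is a device used in \cite{Var}.

\begin{lemma}\label{lem:virial}
The variables $\sup_{t\le T}Q_1(t)$ are tight, and
\begin{equation}\label{eq:virial}
 \E Q_\alpha(t)\le C\alpha^{-1/4}+2\,\E\int_0^t\bigl\langle g(\eta_r),\,\alpha G^h_\alpha\eta_r-(\eta_r-1)\bigr\rangle_h\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q^\circ:=(\alpha N)^{-1}\sum_{i\ne j}q(X^i,X^j)$. Then $0\le Q^\circ\le Q_\alpha\le Q^\circ+1/\alpha$, and $\E Q^\circ(0)\le C/\alpha$. Put $\psi=G^h_\alpha\eta$ and $\psi_i=G^h_\alpha\eta^i=\psi-\alpha^{-1}q(\cdot,X^i)$. A step of $i$ from $x$ to $y$ changes $Q^\circ$ by $2N^{-1}(\psi_i(y)-\psi_i(x))$. Moreover $\frac12\Delta_h\psi_i=\alpha\psi_i-\eta^i\le\alpha\psi-\eta^i$. Estimating the velocity terms by Lemma~\ref{lem:res}(a) and (b), we see that the drift of $Q^\circ$ is at most
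\[
 2\langle g(\eta),\alpha\psi-(\eta-1)\rangle_h+C\alpha^{-1/4}(1+Q^\circ).
\]
The first term is at most $2\bar g$. So $e^{-Ct}(1+Q^\circ(t))$ is a positive supermartingale. This gives the tightness and the bound $\E Q^\circ(t)\le C$. Inserting that bound in the drift yields \eqref{eq:virial}.
\end{proof}

\subsection{Limit points}\label{sec:limits}

As in \cite{Rez}, we recover path laws from the densities of marked subpopulations. Fix the following countable family of pairs $(F,s)$. The time $s$ is rational, and $F=f(X_{t_1},\dots,X_{t_l})$, where the $t_j\le s$ are rational and $f$ ranges over a countable dense subset of $C(\Db^l;[0,1])$. We include the pair $(1,0)$. Give pedestrian $i$ the mark $c_i=F(X^i_\cdot)$, and define
\[
 \bigl(\xi^{N,F}_t,\,z^{N,F}_t,\,j^{N,F}_t\bigr)(x):=\sum_{i:X^i_t=x}c_i\,\bigl(1,\,a^i_t,\,a^i_tv^i_t\bigr).
\]
For $F=1$ we write $(\eta,w^N,j^N)$, so that $w^N=g(\eta)$. The functions $z^{N,F}$ and $j^{N,F}$ are uniformly bounded.

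Let $\tau$ be uniform on $[0,T]$ and independent of the crowd. Consider the two groups of variables
\begin{equation}\label{eq:groups}
 \Bigl(\Pi^N,\ \sup_tQ_1(t),\ (z^{N,F},j^{N,F})_F\Bigr),\qquad\Bigl(\tau,\ g(\eta_\tau),\ (1_{\{\eta_\tau=k\}})_{k\ge0}\Bigr).
\end{equation}
The bounded functions carry the weak-$*$ topology of $L^\infty$, in space and time for the first group and in space for the second. These variables are jointly tight. By Skorokhod's theorem, any subsequence has a further subsequence along which they may be taken to converge almost surely. We denote the limits of $\Pi^N$, $z^{N,F}$, $j^{N,F}$, $w^N$, $j^N$ by $\Pi$, $z^F$, $j^F$, $w$, $j$, and the limit of the second group by $(\tau,\tilde w,(p_k))$. In the limit, $\tau$ is still independent of the first group.

Let $\mu_t$ be the marginals of $\Pi$, and let $\nu^F_t:=\E^\Pi[F\delta_{X_t}]$. Since $\Pi$ is carried by continuous paths, these are the weak limits of $\eta_t$ and $\xi^{N,F}_t$ for every $t$, and $\mu_\tau$ is the limit of $\eta_\tau$. We have $\mu_0=\rho_0\,dx$, and $\sup_t\|\mu_t\|_*<\infty$ by Lemma~\ref{lem:res}(c).

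\begin{proposition}\label{prop:limit}
Almost surely, $(\mu,w)$ is an energy solution with velocity $j/w$, where $0/0:=0$. For each pair $(F,s)$ we have $z^F\in L^2(0,T;H)$. For $t\ge s$ and all smooth $\varphi(x)$ and $\chi(t,x)$,
\begin{gather}
 \langle\nu^F_t-\nu^F_s,\varphi\rangle=\int_s^t\!\!\int_\D\bigl(-\tfrac12\nabla z^F+j^F\bigr)\cdot\nabla\varphi\,dx\,dr,\label{eq:cont}\\
 \int_0^T\langle\mu_t,\chi z^F_t\rangle\,dt=\int_0^T\langle\nu^F_t,\chi w_t\rangle\,dt .\label{eq:mix}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the continuity equation.} For a smooth vector field $V(t,x)$ with compact spatial support in $\D$, let $V_h(x,y):=V(t,\frac{x+y}2)\cdot\frac{y-x}h$. The test field $(c_iV_h)_i$ has $\cE\le\bar g\|V\|_{L^2}^2+o(1)$ for all $c\in[0,1]^N$. At the marks $c_i=F(X^i_\cdot)$ it has $\cS=\frac12\int\langle z^{N,F},\dv V\rangle_h\,dt+o(1)$. Apply \eqref{eq:key1} to finitely many $V$ and all $c\in\{0,1\}^N$, and use that $\cS$ is linear in $c$. Letting $N\to\infty$ and then exhausting a dense set of fields, we obtain
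\[
 \E\sup_V\Bigl(\frac12\int_0^T\!\!\int_\D z^F\dv V-\frac{\bar g}2\|V\|_{L^2}^2\Bigr)\le C_0 .
\]
Hence $z^F\in L^2(0,T;H)$.

The marks are known at time $s$, and cells with a missing neighbor have total volume $O(h)$. Therefore
\[
 \langle\xi^{N,F}_t-\xi^{N,F}_s,\varphi\rangle_h=\cS\bigl((c_i1_{[s,t]}\nabla_h\varphi)_i\bigr)+\int_s^t\langle j^{N,F}_r,\nabla\varphi\rangle_h\,dr+O(h)+M^N,
\]
where $M^N$ is a martingale increment of variance $O(1/N)$. Let $\vartheta\in C_c^\infty(\D;[0,1])$ and $V=\vartheta\nabla\varphi$. By \eqref{eq:key2}, replacing $\nabla_h\varphi$ by $V_h$ causes an error with mean absolute value at most $C\|(1-\vartheta)\nabla\varphi\|_{L^2}+o(1)$. After the replacement, the first term converges to $-\frac12\int_s^t\int\vartheta\nabla z^F\cdot\nabla\varphi$. Letting $\vartheta\uparrow1$ proves \eqref{eq:cont}.

\emph{Step 2: local equilibrium.} Fix $k\ge0$ and $\chi\in C(\Db)$, and define
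\[
 Y(\eta):=\langle g(\eta),\alpha G^h_\alpha(\chi1_{\{\eta=k\}})\rangle_h-g(k+1)\langle\chi,1_{\{\eta=k+1\}}\rangle_h .
\]
This quantity is bounded, and it changes by $O(h^d)$ when one pedestrian is removed. Consider the test field
\[
 A_i:=Y(\eta^i)\,\nabla_hG^h_\alpha(\chi1_{\{\eta^i=k\}}).
\]
The function $1_{\{\eta^i=k\}}$ differs from $1_{\{\eta=k\}}$ only at $X^i$, where it equals $1_{\{\eta=k+1\}}$. Since $\frac12\Delta_hG^h_\alpha=\alpha G^h_\alpha-\mathrm{Id}$, Lemma~\ref{lem:res}(a) and \eqref{eq:denergy} give
\[
 \cS(A)=\int_0^TY(\eta_t)^2\,dt+o(1),\qquad\cE(A)\le C/\alpha .
\]
By \eqref{eq:key2}, $\limsup_N\E Y(\eta_\tau)^2\le C\alpha^{-1/2}$. Let $N\to\infty$, using Lemma~\ref{lem:res}(c), and then $\alpha\to\infty$. As $\chi$ is arbitrary,
\[
 g(k+1)\,p_{k+1}=\tilde w\,p_k\quad\text{a.e.\ in }\D .
\]
Also $\sum_kp_k=1$, because $\{\eta>l\}$ has volume at most $1/l$. It follows that $Z(\tilde w)<\infty$, so $\tilde w\le1$, and that $p_k=\tilde w^k/(Z(\tilde w)g!(k))$. Since $\eta\ge\sum_{k\le l}k1_{\{\eta=k\}}$ for each $l$, the measure $\tilde\zeta:=\mu_\tau-R(\tilde w)\,dx$ is nonnegative.

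\emph{Step 3: the outflow equals $1$ on the jammed mass.} The function $f(k)=g(k)(k-1)-k$ is $o(k)$, and $\sum_kp_kf(k)=(\tilde w-1)R(\tilde w)$. Thus
\[
 \langle g(\eta_\tau),\eta_\tau-1\rangle_h=1+\langle f(\eta_\tau),1\rangle_h\longrightarrow\int_\D\tilde wR(\tilde w)\,dx+\tilde\zeta(\Db).
\]
By Lemma~\ref{lem:res}(c), $\langle g(\eta_\tau),\alpha G_\alpha^h\eta_\tau\rangle_h\to\int\tilde w\,\alpha G_\alpha\mu_\tau$. Both sequences are bounded, and $\int\alpha G_\alpha\tilde\zeta=\tilde\zeta(\Db)$. So \eqref{eq:virial} gives
\begin{equation}\label{eq:twosmall}
 \limsup_N\E Q_\alpha(t)+2T\,\E\Bigl[1_{\{\tau\le t\}}\int_\D(1-\tilde w)\,\alpha G_\alpha\tilde\zeta\,dx\Bigr]\le\varepsilon(\alpha),
\end{equation}
where
\[
 \varepsilon(\alpha):=C\alpha^{-1/4}+2T\,\E\|\alpha G_\alpha R(\tilde w)-R(\tilde w)\|_{L^1}\longrightarrow0\quad(\alpha\to\infty).
\]
Both terms on the left of \eqref{eq:twosmall} are nonnegative.

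Take $t=T$, bound $\tilde\zeta$ from below by its absolutely continuous part, and let $\alpha\to\infty$. That part must vanish on $\{\tilde w<1\}$. Hence $\tilde w=\Phi(\rho_\tau)$, where $\rho_t$ is the density of the absolutely continuous part of $\mu_t$.

To identify $w$, let $U$ be a bounded continuous function of the first group in \eqref{eq:groups}, and let $\chi(t,x)$ be continuous. By independence,
\[
 T\,\E\bigl[U\langle g(\eta_\tau),\chi(\tau,\cdot)\rangle_h\bigr]=\E\Bigl[U\int_0^T\langle w^N_t,\chi(t,\cdot)\rangle_h\,dt\Bigr].
\]
In the limit, $\E[U\iint(\Phi(\rho)-w)\chi]=0$. The double integral is itself a function of the first group, so $w=\Phi(\rho)$. Therefore $(\tilde w,\tilde\zeta)=(w_\tau,\zeta_\tau)$.

By Step 1, $w_\tau\in H$. The integral in \eqref{eq:twosmall} thus tends to $\langle\zeta_\tau,1-w_\tau\rangle$, and Fatou's lemma gives \eqref{eq:compl}. Together with \eqref{eq:cont} for $F=1$ and the bound $|j|\le Cw$, this shows that $(\mu,w)$ is an energy solution.

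\emph{Step 4: the outflow is shared equally.} For $c\in[0,1]^N$ let $\xi=\sum_lc_l1_{\{X^l\}}$, and put
\[
 A^c_i:=\nabla_hG^h_\alpha\bigl(\chi\,(c_i\eta-\xi)\bigr).
\]
This is a test field, because $c_i\eta-\xi=\sum_l(c_i-c_l)1_{\{X^l\}}$ does not depend on $X^i$. It is linear in $c$. Since $0\le\xi\le\eta$ and $G^h_\alpha$ has a nonnegative kernel, \eqref{eq:denergy} gives $\cE(A^c)\le C\int_0^TQ_\alpha\,dt$. All occupants of a cell have the same $a^i$, so summing cell by cell gives
\[
 \sum_ia^i\,\chi(X^i)\,(c_i\eta-\xi)(X^i)=0 .
\]
Consequently, at $c_i=F(X^i_\cdot)$,
\[
 \cS(A^c)=\int_0^T\Bigl(\langle z^{N,F},\alpha G^h_\alpha(\chi\eta)\rangle_h-\langle w^N,\alpha G^h_\alpha(\chi\xi^{N,F})\rangle_h\Bigr)dt .
\]
By Lemma~\ref{lem:res}(c) and dominated convergence, both resolvents converge strongly in $L^1$ in space and time. From \eqref{eq:key2} and \eqref{eq:twosmall} we conclude that
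\[
 \E\Bigl|\int_0^T\bigl(\langle\mu_t,\chi\,\alpha G_\alpha z^F_t\rangle-\langle\nu^F_t,\chi\,\alpha G_\alpha w_t\rangle\bigr)dt\Bigr|\le C\sqrt{\varepsilon(\alpha)} .
\]
Since $z^F,w\in L^2(0,T;H)$, letting $\alpha\to\infty$ and using Fatou's lemma proves \eqref{eq:mix}.
\end{proof}

\subsection{Propagation of chaos}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:beta}, equation \eqref{eq:sde} has a weak solution, and the law $\mathbb P$ of $X$ is unique. For the lattice crowd with $v^i_t=\beta(t,X^i_{t-},\mu^N_{t-})$, we have $\Pi^N\to\mathbb P$ weakly, in probability, and
\[
 \operatorname{Law}(X^1_\cdot,\dots,X^l_\cdot)\longrightarrow\mathbb P^{\otimes l}\qquad\text{for every }l\ge1 .
\]
The pair $(\mu,\Phi(\rho))$ is an energy solution with velocity $\beta(t,x,\mu_t)$, and
\[
 m_t(x)\le\int_0^t\bigl(\beta(r,x,\mu_r)\cdot n(x)\bigr)^+dr\quad\text{for a.e.\ }(t,x)\in[0,T]\times\Gamma .
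\]
\end{theorem}

\begin{proof}
Fix a realization of a limit point for which Proposition~\ref{prop:limit} holds. We show that $\Pi$ is the law of a weak solution. By continuity of $\beta$, we have $j^F=z^F\beta$, where $\beta=\beta(t,x,\mu_t)$. So Lemma~\ref{lem:structure} applies. Write $\nu^F_t=\rho^F_t\,dx+m^F_t\,dS$. By Section~\ref{sec:energy}, identity \eqref{eq:mix} says that $z^F\rho=w\rho^F$ in $\D$ and $z^Fm=wm^F$ on $\Gamma$. Using \eqref{eq:structure}, $0\le z^F\le w$ and $m^F\le m$, we obtain
\begin{equation}\label{eq:constit}
 z^F=a(\rho)\rho^F\ \text{ in }\D,\qquad mz^F=m^F\ \text{ on }\Gamma .
\end{equation}

We construct $L$ as in the submartingale problem of \cite{SV}. Work under $\Pi$, with the usual augmentation of the canonical filtration. For $\varphi\in C^\infty(\Db)$ let
\[
 M^\varphi_t:=\varphi(X_t)-\int_0^t\Bigl(1_\D\,a(\rho_r)\bigl(\tfrac12\Delta\varphi+\beta\cdot\nabla\varphi\bigr)\Bigr)(X_r)\,dr .
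\]
By \eqref{eq:cont}, \eqref{eq:constit} and Green's formula,
\begin{equation}\label{eq:sub}
 \E^\Pi\bigl[F(M^\varphi_t-M^\varphi_s)\bigr]=-\frac12\int_s^t\!\!\int_\Gamma z^F\partial_n\varphi\,dS\,dr .
\end{equation}
Thus $M^\varphi$ is a bounded continuous submartingale if $\partial_n\varphi\le0$, and a martingale if $\partial_n\varphi=0$. Every $\varphi$ is a difference of two functions with nonpositive normal derivative. By the Doob--Meyer theorem, $M^\varphi$ is a martingale plus a continuous process $\Lambda[f]$ of finite variation, which depends only on $f=-\partial_n\varphi$. The map $f\mapsto\Lambda[f]$ is linear on $C^\infty(\Gamma)$, and $\Lambda[f]$ is nondecreasing for $f\ge0$. Put $L:=\Lambda[1]$.

Given $f$, we can choose $\varphi$ with support in any neighborhood of $\operatorname{supp}f$. On a time interval where $X$ avoids $\operatorname{supp}\varphi$, the continuous semimartingale $M^\varphi$ is constant, and so are both of its parts. Hence $d\Lambda[f]$ is carried by $\{X\in\operatorname{supp}f\}$. Let $(\vartheta_l)$ be a smooth partition of unity on $\Gamma$, and let $f_l^-$ and $f_l^+$ be the extrema of $f$ on $\operatorname{supp}\vartheta_l$. Both $d\Lambda[f\vartheta_l]$ and $f(X)\,d\Lambda[\vartheta_l]$ lie between $f_l^-\,d\Lambda[\vartheta_l]$ and $f_l^+\,d\Lambda[\vartheta_l]$. Summing and refining the partition gives $d\Lambda[f]=f(X)\,dL$.

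Therefore $M^\varphi+\int_0^\cdot\partial_n\varphi(X)\,dL$ is a martingale for every smooth $\varphi$. Linear and quadratic $\varphi$ identify the drift and the bracket of $X$. The representation theorem for continuous martingales then gives the first line of \eqref{eq:sde} on an extension of the space.

By \eqref{eq:sub}, $\E^\Pi[F1_{\{X_r\in dx\}}dL_r]=\frac12z^F\,dS\,dr$ on $[s,T]\times\Gamma$. With \eqref{eq:constit} this yields
\[
 \E^\Pi\Bigl[F\int_s^t2m_r(X_r)\,dL_r\Bigr]=\int_s^t\!\!\int_\Gamma m^F\,dS\,dr=\E^\Pi\Bigl[F\int_s^t1_\Gamma(X_r)\,dr\Bigr].
\]
So $\int_0^\cdot2m_r(X_r)\,dL_r-\int_0^\cdot1_\Gamma(X_r)\,dr$ is a continuous martingale of finite variation, and it vanishes. This is the second line of \eqref{eq:sde}.

We have proved existence. By Proposition~\ref{prop:unique}, every limit point satisfies $\Pi=\mathbb P$ almost surely. So $\Pi^N\to\mathbb P$ in probability, which for an exchangeable system is equivalent to the stated chaos \cite[Prop.~2.2]{Sz}. The last assertions follow from Proposition~\ref{prop:limit} and Lemma~\ref{lem:structure}.
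\end{proof}

\section{Mean-field type optimal control}\label{sec:control}

A central planner observes all pedestrians and chooses $\mathbf u=(u^1,\dots,u^N)$. Each $u^i$ is a predictable functional of all the paths, with $|u^i|\le K$ for a fixed $K$. The velocities in \eqref{eq:rate} are $v^i_t=\beta(t,X^i_{t-},\mu^N_{t-})+u^i_t$.

\begin{assumption}\label{as:cost}
The functions $f:[0,T]\times\mathcal P(\Db)\to\mathbb R$ and $f_T:\mathcal P(\Db)\to\mathbb R$ are continuous.
\end{assumption}

Effort is charged per step, hence in proportion to the mobility. The social cost is
\[
 J^N(\mathbf u):=\E\Bigl[\int_0^T\Bigl(\frac1{2N}\sum_ia^i_t|u^i_t|^2+f(t,\mu^N_t)\Bigr)dt+f_T(\mu^N_T)\Bigr].
\]
Let $\mathcal U$ be the set of smooth fields $u:[0,T]\times\Db\to\mathbb R^d$ with $|u|\le K$. For $u\in\mathcal U$, solve \eqref{eq:sde} with $\beta+u$ in place of $\beta$, and set
\[
 J(u):=\frac12\,\E\int_0^T\bigl(1_\D\,a(\rho_t)|u_t|^2\bigr)(X_t)\,dt+\int_0^Tf(t,\mu_t)\,dt+f_T(\mu_T).
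\]
We write $J^N(u)$ for the social cost of the distributed strategy $u^i_t=u(t,X^i_{t-})$.

\begin{lemma}\label{lem:stab}
Let $(\mu,w)$ and $(\mu',w')$ be energy solutions with velocities $\beta(t,x,\mu_t)+u$ and $\beta(t,x,\mu'_t)+u'$, where $u,u'$ are measurable and bounded by $K$. Then
\[
 \sup_t\|\mu_t-\mu'_t\|_*+\|w-w'\|_{L^2}\le C\|u-u'\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $\delta$ denote differences. Testing \eqref{eq:pde} with $G\delta\mu$ gives
\[
 \frac12\frac d{dt}\|\delta\mu\|_*^2+\langle\delta\mu,\delta w\rangle=\int_\D\bigl(\delta w\,G\delta\mu+\delta(wv)\cdot\nabla G\delta\mu\bigr)dx .
\]
By \eqref{eq:compl} and $R'\ge1/\bar g$,
\[
 \langle\delta\mu,\delta w\rangle=\int_\D\delta R(w)\,\delta w+\langle\zeta,1-w'\rangle+\langle\zeta',1-w\rangle\ge\bar g^{-1}\|\delta w\|^2_{L^2(\D)} .
\]
Since $|\delta(wv)|\le C(|\delta w|+\|\delta\mu\|_*+|\delta u|)$, Young's inequality and Gr\"onwall's lemma finish the proof.
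\end{proof}

\begin{theorem}\label{thm:control}
Under Assumptions~\ref{as:g}--\ref{as:cost}, $J^N(u)\to J(u)$ for each $u\in\mathcal U$, and
\[
 \lim_{N\to\infty}\inf_{\mathbf u}J^N(\mathbf u)=\inf_{u\in\mathcal U}J(u).
\]
Hence an $\varepsilon$-optimal feedback for the sticky problem is $(\varepsilon+o(1))$-optimal among all strategies of the planner.
\end{theorem}

\begin{proof}
For $u\in\mathcal U$, the effort in $J^N(u)$ is $\frac12\int\langle w^N,|u|^2\rangle_h\,dt$, and the effort in $J(u)$ is $\frac12\iint\Phi(\rho)|u|^2$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:limit}, $w^N\to\Phi(\rho)$ weakly-$*$ and $\mu^N_t\to\mu_t$, in probability. This proves the first claim and the upper bound on the values.

For the lower bound, take $1/N$-optimal strategies along a subsequence that realizes the lower limit, and pass to a limit point as in Section~\ref{sec:limits}. The fields
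\[
 y^N_t(x):=\sum_{i:X^i_t=x}a^i_tu^i_t=j^N_t(x)-w^N_t(x)\beta(t,x,\mu^N_t)
\]
converge weakly-$*$ to $j-w\beta$, and $|y^N|\le Kw^N$. So $j=w(\beta+u)$ for a random measurable field $u$ with $|u|\le K$. By the Cauchy--Schwarz inequality in each cell, the effort is at least $\frac12\iint|y^N|^2/w^N$. This functional is weakly-$*$ lower semicontinuous. Fatou's lemma gives $\liminf_N\inf J^N\ge\E\,\mathcal J$, where
\[
 \mathcal J:=\frac12\int_0^T\!\!\int_\D w|u|^2\,dx\,dt+\int_0^Tf(t,\mu_t)\,dt+f_T(\mu_T).
\]
Fix a realization. By Proposition~\ref{prop:limit}, $(\mu,w)$ is an energy solution with velocity $\beta+u$. Mollification gives $u_l\in\mathcal U$ with $u_l\to u$ in $L^2$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:stab}, $J(u_l)\to\mathcal J$. Hence $\mathcal J\ge\inf_{\mathcal U}J$ almost surely.
\end{proof}

\begin{remark}
The planner acts only on the drift, as in \cite{AD}. Here this changes $m$, and with it the stickiness. Theorem~\ref{thm:criterion}(ii) below shows that a change of drift can turn a reflecting wall into a sticky one.
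\end{remark}

\section{Examples}\label{sec:ex}

\subsection{When do walls become sticky?}

The expected fraction of time that a pedestrian spends on the wall is
\[
 \mathfrak s:=\frac1T\,\E\int_0^T1_\Gamma(X_t)\,dt=\frac1T\int_0^T\!\!\int_\Gamma m_t\,dS\,dt .
\]
Let $\omega$ solve $-\Delta\omega=1$ in $\D$ with $\omega=0$ on $\Gamma$. The field $-b\nabla\omega$ describes a crowd heading for the walls with urgency $b>0$. In a ball centered at the origin it equals $bx/d$.

\begin{theorem}\label{thm:criterion}
Let Assumptions~\ref{as:g} and~\ref{as:beta} hold.
\begin{itemize}
\item[(i)] If $\sum_k1/g!(k)=\infty$, then $\mathfrak s=0$ for every $\beta$ and $\rho_0$. The reflection in \eqref{eq:sde} is instantaneous.
\item[(ii)] Suppose that $\sum_k1/g!(k)<\infty$, $\max\rho_0<\rho_c$ and $\beta=-b\nabla\omega$. Then $\mathfrak s=0$ whenever $\Phi(\max\rho_0)\,e^{2b\max\omega}<1$, whereas $\mathfrak s\to1$ as $b\to\infty$.
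\end{itemize}
\end{theorem}

\begin{proof}
Let $(\mu,w)$ be the energy solution of Theorem~\ref{thm:main}.

(i) Let $\ell$ be the $dt\,dS$-measure of the set where the trace of $w$ equals $1$. Let $\lambda(\theta)$ be the $dt\,dx$-measure of $\{w>\theta\}$. Apply the trace inequality of $W^{1,1}(\D)$ to $(w-\theta)^+$, and use \eqref{eq:level}:
\[
 \ell\,(1-\theta)\le C\int_0^T\!\!\int_\D1_{\{w>\theta\}}\bigl(1-\theta+|\nabla w|\bigr)\le C\sqrt{\lambda(\theta)(1-\theta)} .
\]
So $\lambda(\theta)\ge C^{-1}\ell^2(1-\theta)$. Since the total mass is $1$,
\[
 T\ge\int_0^T\!\!\int_\D R(w)=\int_0^1R'(\theta)\lambda(\theta)\,d\theta\ge\frac{\ell^2}C\int_0^1R(\theta)\,d\theta .
\]
The last integral is infinite by \eqref{eq:ZR}. Hence $\ell=0$, and $m=0$ a.e.\ by \eqref{eq:structure}.

(ii) Under the smallness condition there is $c<1$ such that $\bar w:=ce^{-2b\omega}\ge\Phi(\rho_0)$. Apply Lemma~\ref{lem:chain} with $\Theta=(w/\bar w-1)^+$. Then $\Psi_0=0$. The integrand is nonpositive, because $-\frac12\nabla w+w\beta=-\frac12\bar w\nabla(w/\bar w)$. So $\Psi_t=0$. As $\Theta(\cdot,1)>0$ on $\Db$, we get $\zeta_t=0$ and $\mathfrak s=0$.

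Now let $b\ge1$. Choose $\varepsilon\in(0,1)$, independent of $b$, such that $\bar w:=1-\varepsilon\omega$ satisfies $\bar w\ge\max\{\frac12,\Phi(\max\rho_0)\}$. Since $\dv\beta=b$,
\[
 \tfrac12\Delta\bar w-\dv(\bar w\beta)=\tfrac\varepsilon2-b\bar w-b\varepsilon|\nabla\omega|^2\le0 .
\]
Take $\Theta=(w-\bar w)^+$ in Lemma~\ref{lem:chain}, so that $\Psi_0=0$ again. The function $y:=(w_t-\bar w)^+$ has zero trace. Therefore
\[
 \int_\D\bigl(-\tfrac12\nabla w+w\beta\bigr)\cdot\nabla y=\int_\D\Bigl(-\tfrac12|\nabla y|^2-\tfrac b2y^2+\bigl(\tfrac12\Delta\bar w-\dv(\bar w\beta)\bigr)y\Bigr)\le0 .
\]
Thus $\Psi_t=0$, which gives $w_t\le\bar w$ and $\zeta_t(\D)=0$. It follows that
\begin{equation}\label{eq:dominate}
 \rho_t=R(w_t)\le R(1-\varepsilon\omega).
\end{equation}
By Hopf's lemma, $\omega\ge C^{-1}\operatorname{dist}(\cdot,\Gamma)$. By \eqref{eq:ZR}, the right side of \eqref{eq:dominate} is then integrable, and it does not depend on $b$.

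Finally, test \eqref{eq:pde} with $\omega$. Green's formula and $0\le w\le1$ bound $|\int\nabla w\cdot\nabla\omega|$ independently of $b$. So $b\iint w|\nabla\omega|^2$ is bounded as $b\to\infty$. Since $\Delta\omega=-1$, we have $\nabla\omega\ne0$ a.e., and hence $w\to0$ in measure. By \eqref{eq:dominate} and dominated convergence, $1-\mathfrak s=T^{-1}\iint\rho\to0$.
\end{proof}

\begin{remark}
Setting $m=0$ in \eqref{eq:sde} gives the usual reflected SDE of mean-field type, with marginals that have densities. A solution of that equation is a weak solution of \eqref{eq:sde}. By Proposition~\ref{prop:unique}, it therefore has no solution on $[0,T]$ when $\mathfrak s>0$.
\end{remark}

\subsection{Saturation and capacity drop}

If $g$ is nondecreasing, then $g\le1$ and Theorem~\ref{thm:criterion}(i) applies. Within Assumption~\ref{as:g}, saturation of the outflow alone never makes a wall sticky. A very crowded cell has to release pedestrians more slowly than some less crowded one.

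Consider the rates $g(k)=1+\kappa/k$ of \cite{Evans}, with $\kappa\ge0$. Then $g!(k)$ is of order $k^\kappa$, and there are three regimes. For $\kappa\le1$, walls always reflect instantaneously. For $1<\kappa\le2$, the critical density is infinite, so a homogeneous crowd does not condense at any density, and yet a sufficiently urgent crowd makes the walls sticky. For $\kappa>2$, the critical density is finite and walls can again become sticky.

\section{Conclusion and discussion}

Sticky reflection can be a collective effect. In the model studied here it arises from suppressed steps at the wall and a drop in outflow under congestion, with no wall parameter tuned to the lattice spacing. The stickiness equals the mass per unit area on the wall, and it vanishes on those parts of the wall against which the crowd has never pushed. The resulting SDE is well posed in the weak sense, and it gives the limiting value of the planner's problem.

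The results have limits. Cells have unbounded occupancy, so the wall mass is an idealization of a thin dense layer. We assume a smooth domain and a positive finite limiting outflow, and we obtain no rate of convergence. Pedestrians in \eqref{eq:sde} have no tangential drift or diffusion while they are on the wall. We have thus derived the sticky reflection of \cite{AD}, but not its boundary diffusion. Whether a microscopic rule for walking along walls produces that term as well is left open.

\end{document}
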